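# How Many Privacy Levels Survive? The Size of the Optimal Contract Menu Under Random Privacy Preferences

Claude

*Autonomous unpublished manuscript*

***Abstract*— In contract-based federated learning, a server offers a personalized privacy level and payment to each of $K$ groups of workers. Incentive compatibility, however, can force several groups to share one contract. We study the number $H$ of distinct contracts in the optimal menu of the Pain-FL model when the groups' privacy preferences are drawn independently from a uniform distribution, as in that model's experiments. For arbitrary fixed group sizes, we give a product formula for $\Pr[H=K]$, which is also the probability that the published closed-form menu is incentive compatible. For equal groups it equals $K^K/(K!)^2$, less than $0.08\%$ at $K=10$. With $M$ workers, $\mathbb E H=O(K^{1/3}\ln^{2/3}M)$ for all group sizes, and some sizes attain this order when $K^4\le M\le e^K$. For equal groups, $\mathbb EH\sim 6.325\ldots K^{1/3}$, and we determine $\Pr[H=h+1]$ up to a factor $e^{O(h)}$ for all $K^{1/3}\le h<K$. If moreover $K^{1/3}\ll h\ll K$, this probability is $((108e^3+o(1))K/h^3)^{h/2}$.**

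***Index Terms*— Federated learning, differential privacy, contracts, ironing, random convex hulls.**

## I. Introduction

Workers in federated learning protect their data by adding noise to the gradients they upload. The server prefers little noise and must pay for the resulting privacy loss. Since workers value privacy differently, it is natural to let them choose from a menu. Pain-FL, due to Sun *et al.* [1], sorts workers into $K$ groups by privacy preference and derives a closed-form contract for each group. It is evaluated on preferences drawn from a uniform distribution.

However, dividing workers into $K$ groups does not mean that $K$ contracts should be offered. Incentive compatibility requires the purchased privacy loss to be monotone in the preference. This is Lemma 6 of [1], but the constraint is absent from the reduced program solved in Theorem 4 of [1]. When the closed form violates it, neighboring groups must be pooled by the classical procedure of ironing [2], [3].

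The uniform distribution itself needs no ironing, so one might expect pooling to be an occasional correction. The server, though, optimizes against the realized preferences, and their gaps are irregular. This raises a question: *how many distinct privacy levels does the optimal menu actually contain?*

For independent uniform preferences, this paper makes the following contributions:

- *Full Personalization:* For any group sizes, we compute the exact probability that no groups are pooled (Theorem 1). For equal groups it is $K^K/(K!)^2=(e^2/K)^{K}/((2\pi+o(1))K)$.
- *Expected Menu Size:* For equal groups, the expected number of contracts is asymptotic to $6.325\ldots K^{1/3}$ (Theorem 2). Its maximum over the group sizes of $M$ workers is of order $K^{1/3}\ln^{2/3}M$ when $K^4\le M\le e^K$ (Theorem 3).
- *Probability of a Large Menu:* For equal groups, one estimate connects these two scales. For $K^{1/3}\le h<K$, the menu has $h+1$ contracts with probability $(\Theta(K/h^3))^{h/2}$. The constant tends to $108e^3$ when $K^{1/3}\ll h\ll K$ (Theorem 4).

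Section II discusses related work, Section III recalls the contract problem, and Section IV introduces the random model. Sections V and VI contain the theorems. Section VII evaluates the exact formulas, and Section VIII concludes.

## II. Related Work

Ironing goes back to Mussa and Rosen [2] and Myerson [3]. Menu size has been studied for given instances, for example in screening with persuasion [4] and in contracts with hidden actions [5]. Segal [6] found cube-root behavior in the estimation of a single optimal price. These works do not consider the distribution of the number of contracts in a random instance.

Our problem reduces to counting the pieces of a weighted isotonic regression, and we borrow several ideas from that literature. The cyclic-shift argument belongs to the fluctuation theory of Sparre Andersen [7]. Factoring probabilities over blocks is standard in order-restricted inference [8]. For Gaussian errors, Meyer and Woodroofe [9] used Stein's identity to bound the expected number of pieces by a cube root, and our Lemma 3 is an exponential analogue of their device. Groeneboom [10] found the vertex density, and a central limit theorem, for the concave majorant of Brownian motion with parabolic drift. The exponent and the Brownian constant in Theorem 2 are therefore what [10] would predict.

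Another related line concerns random points in convex position. Valtr [11] gave an exact formula for parallelograms, and Bárány [12] gave asymptotics for planar convex bodies. Theorem 1 answers the corresponding question for menus, where the points are dependent. Theorem 4 covers the range between typical behavior and convex position. We know of no earlier counterpart to it, either for menus or for isotonic regression with a strictly increasing mean.

## III. Preliminaries

### A. Privacy Contracts

There are $K\ge2$ groups. Group $k$ has $m_k\ge1$ workers with privacy preference $c_k$, where $0<c_1<\dots<c_K$. Put $N_k=m_1+\dots+m_k$, $N_0=0$ and $M=N_K$.

A contract $(\rho,r)$ pays $r$ for a gradient that satisfies $\rho$-zero-concentrated differential privacy. The noise variance is proportional to $1/\rho$, and the worker's utility is $r-c_k\rho$. With budget $B$, the server solves [1, Eq. (52)]

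$$\min\sum_k\frac{m_k}{\rho_k}\quad\text{s.t.}\quad\sum_km_kr_k\le B,\qquad r_k\ge c_k\rho_k,\qquad r_k-c_k\rho_k\ge r_l-c_k\rho_l\ \ \forall k,l.\tag{1}$$

The last constraint is incentive compatibility (IC). The closed form of [1] takes $\rho_k\propto(Q_k/m_k)^{-1/2}$, where $Q_k=N_kc_k-N_{k-1}c_{k-1}$.

### B. Ironing

Let $\Phi$ be the greatest convex minorant of the points $(N_k,N_kc_k)$, $0\le k\le K$, the first being the origin. Let $v_k$ be its slope on $[N_{k-1},N_k]$. The following lemma is standard.

*Lemma 1:* Problem (1) has a unique solution, in which $\rho_k\propto v_k^{-1/2}$. Its number $H$ of distinct contracts equals the number of edges of $\Phi$. The closed form of [1] is IC if and only if $Q_k/m_k$ is nondecreasing.

*Proof:* Adding two IC constraints shows that $\rho_k$ is nonincreasing. The adjacent constraints give
$$r_k\ge c_k\rho_k+\sum_{j>k}(c_j-c_{j-1})\rho_j.$$
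These minimal payments, which are the ones used in [1], are IC whenever $\rho_k$ is nonincreasing. This proves the last claim.

With $\rho_{K+1}=0$, the minimal payments total
$$\sum_kN_kc_k(\rho_k-\rho_{k+1})\ge\sum_k\Phi(N_k)(\rho_k-\rho_{k+1})=\sum_km_kv_k\rho_k.$$
By Cauchy–Schwarz, the objective is at least $(\sum_km_k\sqrt{v_k})^2/B$. Equality requires $\rho_k\propto v_k^{-1/2}$, minimal payments and a binding budget. This choice attains equality, since it decreases only at vertices of $\Phi$. ■

### C. Probabilistic Tools

We use the maximal inequalities of Kolmogorov and Doob, and Kingman's bound [13]. The latter states that a random walk $S_n$ with i.i.d. steps of mean $0$ and variance $1$ satisfies
$$\mathbb E\sup_{n\ge0}(2S_n-\mu n)\le 2/\mu\qquad(\mu>0).\tag{2}$$

Let $W$ be a two-sided standard Brownian motion. Then $W(t)-t^2$ almost surely has a unique maximizer $Z$ [14], and $\mathbb EZ^2=0.26355\ldots$ [15]. Throughout, $C$ denotes a large universal constant that may change between occurrences.

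## IV. System Framework

The group sizes are fixed. The preferences are the order statistics of $K$ independent uniform variables on an interval in $(0,\infty)$. As in [1], the server knows the realized list of preferences and the group sizes, and solves (1). Sizes drawn independently of the preferences are covered by conditioning.

Let $\Delta_1,\Delta_2,\ldots$ be independent standard exponential variables, and put
$$G_k=\Delta_1+\dots+\Delta_k,\qquad S_k=k-G_k,\qquad x_k=1/N_k,\qquad w_k=x_{k-1}-x_k\ \ (k\ge2).$$
Consider the greatest convex minorant of the points $(-x_k,G_k)$, $1\le k\le K$. If $i<j$ are the indices of consecutive vertices, we call $(i,j]$ a *block*. Let $J$ be the number of blocks.

*Lemma 2:* $H$ has the same distribution as $J+1$.

*Proof:* An index $k\ge1$ is a vertex of $\Phi$ exactly when some line $N\mapsto vN-\lambda$ passes through $(N_k,N_kc_k)$ and lies strictly below all other points. The origin forces $\lambda>0$. After division by $N_l$, the condition says that $k$ is the unique minimizer of $c_l+\lambda x_l$ over $l\ge 1$.

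The set of such indices, as $\lambda$ varies, is unchanged by an increasing affine map of the preferences. Uniform order statistics are an affine image of $(G_k/G_{K+1})_k$, so we may replace $c_l$ by $G_l$. The unique minimizers are then the $J+1$ vertices of the minorant just defined. ■

For $k\ge2$, let $\theta_k$ be the slope of this minorant between indices $k-1$ and $k$. Thus
$$\theta_k=\max_{i<k}\min_{j\ge k}\frac{G_j-G_i}{x_i-x_j},\tag{3}$$
and the value is attained by the block containing $k$. Let $\kappa(\lambda)$ be the largest minimizer of $G_k+\lambda x_k$. Then $\kappa(\lambda)\ge k$ exactly when $\theta_k\le\lambda$.

Multiplying all $x_k$ by a constant does not change the blocks. For equal groups we therefore take $x_k=1/k$.

## V. Theoretical Analysis: Personalization Versus Pooling

We first compute the probability that nothing is pooled, and then the expected menu size.

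### A. Probability of Full Personalization

*Theorem 1:* For any group sizes, the closed form of [1] is IC with probability
$$\Pr[H=K]=\prod_{k=2}^K\frac{M\,m_k}{N_k\,(M-N_{k-1})}.\tag{4}$$
For equal groups this equals $K^K/(K!)^2$. For $K\ge3$ and any sizes, it is at most $\big(1-(M-1)^{-2/(K-2)}\big)^{K-2}$.

*Proof:* Ties have probability zero, so by Lemma 1 the closed form is almost surely IC exactly when $H=K$. By Lemma 2, this has the probability of the event
$$\Delta_2/w_2<\dots<\Delta_K/w_K.$$
These are independent exponential variables with rates $w_k$. By memorylessness, the probability is
$$\prod_{k=2}^K\frac{w_k}{w_k+\dots+w_K}=\prod_{k=2}^K\frac{x_{k-1}-x_k}{x_{k-1}-1/M},$$
which is (4). For equal groups the $k$-th factor is $K/(k(K-k+1))$.

For the bound, the last factor is $1$. The others have the form $1-t_k$ with $t_k=(x_k-1/M)/(x_{k-1}-1/M)$. The product of the $t_k$ telescopes and is at least $(M-1)^{-2}$. Applying the arithmetic–geometric mean inequality, first to the $1-t_k$ and then to the $t_k$, finishes the proof. ■

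### B. An Identity for the Expected Size

*Lemma 3:* For any group sizes,
$$\mathbb EJ=\int_0^\infty\mathbb E\,S_{\kappa(\lambda)}\,\frac{d\lambda}{\lambda}.\tag{5}$$

*Proof:* By (3), $\ln\theta_k$ is a $1$-Lipschitz function of $\ln\Delta_k$. Integration by parts against the exponential density gives
$$\mathbb E[(\Delta_k-1)\ln\theta_k]=\mathbb E\Big[\Delta_k\frac{\partial\ln\theta_k}{\partial\Delta_k}\Big].$$
Almost surely the blocks are locally constant in $\Delta$. If $k$ lies in the block $(i,j]$, the variable on the right is then $\Delta_k/(G_j-G_i)$. These quantities sum to $1$ over each block, so
$$\mathbb EJ=\sum_{k=2}^K\mathbb E[(\Delta_k-1)\ln\theta_k].$$

Now substitute $\ln\theta_k=\int_0^\infty(\mathbf 1_{\lambda>1}-\mathbf 1_{\kappa(\lambda)\ge k})\,d\lambda/\lambda$. Fubini's theorem applies because $\theta_k$ lies between the least and the greatest of the $\Delta_l/w_l$. The integrand becomes $\mathbb E[S_{\kappa(\lambda)}-S_1]=\mathbb ES_{\kappa(\lambda)}$. ■

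To estimate the integrand, fix $\lambda$ and write $\kappa=\kappa(\lambda)$. Let $k_0=k_0(\lambda)$ be the largest minimizer of the deterministic function $k+\lambda x_k$, and put
$$D(k)=k+\lambda x_k-k_0-\lambda x_{k_0}\ge0.$$
Since $\kappa$ maximizes $S_k-D(k)$,
$$D(\kappa)\le S_\kappa-S_{k_0}\le Y:=\max_k\big[2(S_k-S_{k_0})-D(k)\big].\tag{6}$$
As $\mathbb ES_{k_0}=0$, the integrand in (5) lies between $0$ and $\mathbb EY$.

Also $G_\kappa-G_1\le\lambda$, because $x_1\le1$. Hence $S_\kappa-S_1\le\kappa-1\le\#\{k\ge2:G_k-G_1\le\lambda\}$, and this count has mean at most $\lambda$. The range $\lambda\le1$ therefore contributes at most $1$ to (5).

### C. Equal Groups

*Theorem 2:* For equal groups, as $K\to\infty$,
$$\mathbb EH\sim24\,\mathbb E[Z^2]\,K^{1/3}=6.325\ldots K^{1/3}.$$

*Proof:* Write $\lambda=z^2$, so that $k+\lambda/k=2z+(k-z)^2/k$. If $1\le z\le K$, then $|k_0-z|\le1$. If $z\ge K$, then $k_0=K$ and
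$$D(k)=(K-k)\Big(\frac{z^2}{kK}-1\Big).\tag{7}$$
In either case, for $1\le z\le2K$ and $d=|k-k_0|$,
$$D(k)\ge C^{-1}\min(d^2/z,\,d)-C.$$
In particular, $D(k)\ge(2^j/C-C)z^{1/3}$ when $d\ge2^jz^{2/3}$ and $j\ge0$.

Doob's fourth-moment inequality gives
$$\Pr\Big[\max_{|k-k_0|\le2^{j+1}z^{2/3}}|S_k-S_{k_0}|\ge yz^{1/3}\Big]\le C4^j/y^4.$$
Summing over dyadic ranges of $d$ and using (6), we obtain
$$\Pr[Y\ge yz^{1/3}]\le C/y^2,\qquad\Pr[|\kappa-k_0|\ge yz^{2/3}]\le C/y^2.\tag{8}$$

Fix $\varepsilon\in(0,1)$, and let $z\to\infty$ with $z\le(1-\varepsilon)K$. Put $k=k_0+\lfloor tz^{2/3}\rfloor$. By Donsker's theorem, $z^{-1/3}(S_k-S_{k_0})$ converges in law to $W(t)$ on compact intervals. Meanwhile $z^{-1/3}D(k)\to t^2$ uniformly there.

The second bound in (8) and the uniqueness of $Z$ imply that $z^{-1/3}(S_\kappa-S_{k_0})$ converges in law to $W(Z)$. The first bound gives uniform integrability. Thus $z^{-1/3}\mathbb ES_\kappa\to\mathbb EW(Z)$.

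This limit equals $4\mathbb EZ^2$, a known identity [10], [16]. Indeed, Brownian scaling gives
$$\mathbb E\max_t(W(t)-at^2)=a^{-1/3}\,\mathbb E[W(Z)-Z^2].$$
The maximum is convex in $a$, with derivative $-Z^2$ at $a=1$. Differentiating yields $\mathbb E[W(Z)-Z^2]=3\mathbb EZ^2$.

Since $d\lambda/\lambda=2\,dz/z$, the range $1\le z\le(1-\varepsilon)K$ contributes
$$(1+o(1))\,24\,\mathbb E[Z^2]\,((1-\varepsilon)K)^{1/3}$$
to (5). By (8), the range $|z-K|\le\varepsilon K$ contributes $O(\varepsilon K^{1/3})$ for $\varepsilon\le 1/2$. For larger $z$, (7) and (2) give $\mathbb EY\le2/(z^2/K^2-1)$, whose integral is $O_\varepsilon(1)$. Letting $\varepsilon\to0$ completes the proof. ■

### D. Arbitrary Groups

Unequal groups can support more contracts, but only by a logarithmic factor in the population.

*Theorem 3:* For any group sizes, $\mathbb EH\le CK^{1/3}(\ln M)^{2/3}$. If $K^4\le M\le e^K$, some sizes with total $M$ satisfy $\mathbb EH\ge C^{-1}K^{1/3}(\ln M)^{2/3}$.

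*Proof:* For $0<\eta\le1$ put $k^\pm=k_0(\lambda e^{\pm\eta})$. Since $k_0(\cdot)$ is nondecreasing, $k^-\le k_0\le k^+$. For $k>k^+$, the optimality of $k^+$ gives $\lambda(x_k-x_{k^+})\ge-e^{-\eta}(k-k^+)$. Arguing likewise for $k<k^-$, we get
$$D(k)-D(k^+)\ge\tfrac\eta2(k-k^+)\ \ (k\ge k^+),\qquad D(k)-D(k^-)\ge\tfrac\eta2(k^--k)\ \ (k\le k^-).\tag{9}$$
Doob's inequality on $[k^-,k^+]$, together with (2) on each side of it, yields
$$\mathbb EY\le8\sqrt{k^+-k^-}+8/\eta.$$

Let $L=\ln(2M^2)$. If $L>K$, the upper bound follows from $H\le K$. Otherwise take $\eta=(L/K)^{1/3}$. Since $\int_0^\infty(k^+-k^-)\,d\lambda/\lambda=2\eta(K-1)$, Cauchy–Schwarz shows that the range $1\le\lambda\le2M^2$ contributes at most
$$8\sqrt{2\eta KL}+8L/\eta\le CK^{1/3}L^{2/3}$$
to (5).

For $\lambda\ge2M^2$, the bound $w_k\ge M^{-2}$ gives $k_0=K$ and $D(k)\ge\lambda(K-k)/(2M^2)$. By (2), $\mathbb EY\le4M^2/\lambda$, so this range contributes at most $2$. This proves the upper bound.

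For the lower bound, put $\delta=K^{-1}\ln(M/K^3)$, so that $\ln M/(4K)\le\delta\le1$. Take $N_k=\lceil K^3e^{\delta k}\rceil$ for $k\ge1$. Then $N_K=M$, and $\ln(1/w_k)=\beta+\delta k+O(\delta)$ for a number $\beta$ independent of $k$.

Given $k_*\in[1,K]$, take $\lambda=e^{\beta+\delta k_*}$ and $\eta=\delta^{1/3}$. The increments of $k+\lambda x_k$ are $1-\lambda w_k$. Hence both $k^\pm$ are within $\eta/\delta+O(1)=O(\delta^{-2/3})$ of $k_*$.

If $\kappa>k^+$, then (9) forces $S_\kappa-S_{k^+}\ge\eta(\kappa-k^+)/2$, and similarly on the other side. Kolmogorov's inequality on dyadic ranges shows that $\kappa$ is farther than $d$ from $[k^-,k^+]$ with probability at most $C/(\eta^2d)$.

Thus, with probability at least $1/2$, there is a vertex within $C\delta^{-2/3}$ of $k_*$. Summing over disjoint windows, and using $H\ge1$, gives $\mathbb EH\ge K\delta^{2/3}/C$. ■

## VI. The Probability of a Large Menu

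In this section the groups are equal. We express the distribution of $J$ as a sum over blocks and then estimate the sum from both sides.

### A. Block Decomposition

Let $\varphi(u)=e^u-1-u$.

*Lemma 4:* There is a function $g$, independent of $K$, such that
$$\Pr[J=h]=\sum_{1=k_0<\dots<k_h=K}\ \int_{s_1<\dots<s_h}\ \prod_{b=1}^hg(k_{b-1},k_b,s_b)\,ds.\tag{10}$$
With $n=j-i$, $u=s-\ln(ij)$ and $\chi=n^{3/2}/i$, it satisfies
$$\exp\Big(-\frac1{12n}-6\chi-\frac{\chi^2}4\Big)\le\frac{g(i,j,s)}{(2\pi n)^{-1/2}e^{-n\varphi(u)}}\le1.\tag{11}$$

*Proof:* The indices $k_0,\dots,k_h$ are the vertices exactly when two conditions hold. The points within each interval must lie above its chord, and the chord slopes must increase.

For the interval $(i,j]$, the first condition depends only on the normalized sums
$$U_l=\frac{G_{i+l}-G_i}{G_j-G_i},\qquad1\le l<n.$$
These are uniform order statistics, independent of $G_j-G_i$. The slope is $(G_j-G_i)\,ij/n$, and its logarithm has density
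$$f(s)=\frac{n^ne^{-n}}{(n-1)!}\,e^{-n\varphi(u)}.$$
Different intervals are independent. So (10) holds with $g=pf$, where
$$p=\Pr[U_l>\psi(l/n)\text{ for all }l],\qquad\psi(t)=\frac{jt}{i+nt}.$$
By Stirling's formula, it remains to show that $e^{-6\chi-\chi^2/4}\le np\le1$.

Let $V_1<\dots<V_{n-1}$ be uniform order statistics. Put $R_l=V_l-l/n$, with $R_0=R_n=0$. Let $\mathcal E$ be the event that $R_l>0$ for $1\le l<n$.

Exactly one cyclic shift of the $n$ spacings belongs to $\mathcal E$, namely the one that starts at the minimum of $R$. Hence $\Pr[\mathcal E]=1/n$, and $\psi(t)\ge t$ gives $np\le1$.

The same shift shows that $\mathbb E[\sum_lR_l\mid\mathcal E]=-n\,\mathbb E\min_lR_l$. Write $V_l=G_l/G_n$, which is independent of $G_n$. Then
$$-n\,\mathbb E\min_lR_l=\mathbb E\max_l\big(S_l-\tfrac lnS_n\big)\le3\sqrt n.$$

The change of variables $U_l=\psi(V_l)$ gives $np=\mathbb E[\prod_l\psi'(V_l)\mid\mathcal E]$. Here $\ln\psi'(t)=\ln(ij)-2\ln(i+nt)$ is $(2n/i)$-Lipschitz. Pairing $l$ with $n-l$, we also have
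$$\sum_{l=1}^{n-1}\ln\psi'(l/n)=-\sum_{l=1}^{n-1}\ln\Big(1+\frac{l(n-l)}{ij}\Big)\ge-\frac{\chi^2}4.$$
Jensen's inequality now gives $\ln(np)\ge-\chi^2/4-(2n/i)\cdot3\sqrt n=-\chi^2/4-6\chi$. ■

### B. Matching Bounds

*Theorem 4:* For equal groups and every integer $h$ with $K^{1/3}\le h\le K-1$,
$$\Big(\frac K{Ch^3}\Big)^{h/2}\le\Pr[H=h+1]\le\Big(\frac{CK}{h^3}\Big)^{h/2}.\tag{12}$$
If $h/K^{1/3}\to\infty$ and $h/K\to0$, then
$$\Pr[H=h+1]=\Big(\big(108e^3+o(1)\big)\frac K{h^3}\Big)^{h/2}.\tag{13}$$

*Proof:* Write $n_b=k_b-k_{b-1}$. We estimate (10) in three steps.

*1) Upper bounds.* Fix $\gamma\ge1$ and let
$$\omega(s)=\min\big\{e^{(s-2\ln K)/6},\ e^{-\gamma(s-2\ln K)}\big\},\qquad\int_{\mathbb R}\omega=6+1/\gamma.$$
Since $ij\le K^2$,
$$1/\omega(s)\le(K^2/ij)^{1/6}\max\{e^{-u/6},e^{\gamma u}\}.$$
For $a>-n$ we have $\sup_u(au-n\varphi(u))=(n+a)\ln(1+a/n)-a\le a^2/n$. Hence
$$g(i,j,s)\le\omega(s)\,(K^2/ij)^{1/6}\,(2\pi n)^{-1/2}e^{\gamma^2/n}.$$
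We integrate over the ordered slopes and use $\prod_bk_{b-1}=K^{-1}\prod_bk_b$. This gives
$$\Pr[J=h]\le\frac{(6+1/\gamma)^h}{h!}\,K^{h/3+1/6}\sum_{k_1<\dots<k_h=K}\ \prod_{b=1}^h\frac{e^{\gamma^2/n_b}}{k_b^{1/3}\sqrt{2\pi n_b}}.\tag{14}$$

Every sequence satisfies $\sum_bn_bk_b^{-2/3}\le3K^{1/3}$. Put $\tau=h/(6K^{1/3})$. We may therefore multiply each summand by
$$e^{h/2}\prod_b\exp(-\tau n_bk_b^{-2/3})\ge1.$$
Because $e^{\gamma^2/n}\le1+C_\gamma/n$, for every $k\ge b$ we have
$$\sum_{n\ge1}\frac{e^{\gamma^2/n}\exp(-\tau nk^{-2/3})}{k^{1/3}\sqrt{2\pi n}}\le\frac1{\sqrt{2\tau}}+C_\gamma b^{-1/3}.$$
Apply this successively for $b=1,\dots,h$, each time summing over $k_{b-1}$ with $k_b\ge b$ fixed. The sum in (14) is at most
$$e^{h/2}(2\tau)^{-h/2}\exp\big(C_\gamma h(h/K)^{1/6}\big).$$
With $h!\ge(h/e)^h$, we conclude that
$$\Pr[J=h]\le K^{1/6}\Big(3e^3(6+1/\gamma)^2\frac K{h^3}\Big)^{h/2}\exp\big(C_\gamma h(h/K)^{1/6}\big).$$
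Since $K\le h^3$, taking $\gamma=1$ gives the upper bound in (12). Taking the limit in $K$ and then letting $\gamma\to\infty$ gives the upper bound in (13).

*2) Lower bound in (12).* Let $P^*(K,h)$ be the part of (10) with $s_h\le2\ln K+1/h$. We prove the bound for $P^*$. Put
$$A=\frac{K-1-h}{h^3}\in[0,1],\qquad\ell_b=1+Ab^2,\qquad y_b=1+b+\lfloor Ab^3\rfloor.$$
Then $y_0=1$, $y_h=K$, and $d_b=y_b-y_{b-1}$ lies in $[\ell_b/2,3\ell_b]$.

For $1\le b<h$, restrict $k_b$ to the integers in $(y_b-d_b/2,\,y_b]$. There are at least $\ell_b/4$ of them. For $1\le b\le h$, restrict $s_b$ to the interval of length $1/b$ that starts at $2\ln(b\ell_b)$. These intervals are in increasing order because $2\ln(1+1/b)\ge1/b$. The last one ends below $2\ln K+1/h$ because $h\ell_h=K-1$.

Under these restrictions $n_b\le6\ell_b$. Both $k_{b-1}$ and $k_b$ equal $b\ell_b+O(\ell_b)$ and are at least $b\ell_b/C$. Thus $|u|\le C/b$ in block $b$, and both $n_b\varphi(u)$ and $\chi^2$ are at most $C\ell_b/b^2\le 2C$. By (11), $g\ge\ell_b^{-1/2}/C$, so
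$$P^*(K,h)\ge\frac{C^{-h}}{\ell_h}\prod_{b=1}^h\frac{\sqrt{\ell_b}}b.$$
Finally, $\ell_h\le2h^2$ and $\ell_b/b^2\ge\ell_h/h^2=(K-1)/h^3$. This proves the bound.

*3) Lower bound in (13).* Fix an integer $q\ge2$ and $\varepsilon\in(0,1)$. Write $h=h_0+q\nu$ with $h_0/h\to\varepsilon$. For $0\le a\le\nu$, now put
$$t_a=\frac{h_0+qa}h,\qquad y_a=\lfloor Kt_a^3\rfloor.$$
Uniformly in $a\ge1$, the gaps $L_a=y_a-y_{a-1}$ satisfy $L_a\sim3qKt_a^2/h\to\infty$.

Use the first $h_0$ blocks to reach $y_0$, with log-slopes at most $2\ln y_0+1/h_0$. For large $K$ we have $y_0^{1/3}\le h_0<y_0$. By Step 2, these blocks contribute at least $(K/(Ch^3))^{h_0/2}$.

Divide $(y_0,K]$ into $\nu$ consecutive cells. For $a<\nu$, cell $a$ ends at any integer in $(y_a-L_a/q,\,y_a]$, and the last cell ends at $K$. Cell $a$ then has length at least $(1-1/q)L_a$.

Split cell $a$ into $q$ blocks, each of length at least $\sqrt{L_a}$. Let their log-slopes increase within
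$$\big(2\ln y_{a-1}+1/h_0,\ 2\ln y_a+1/h_0\big).$$
These intervals are disjoint and ordered, with lengths asymptotic to $6q/(ht_a)$.

All these blocks have $n\to\infty$, $n=O(K/h)$, $i=\Theta(K)$ and $u=O(1/h)$. Hence $n\varphi(u)$ and $\chi^2$ are $O(K/h^3)=o(1)$. By (11), $g=(1-o(1))(2\pi n)^{-1/2}$ uniformly.

For a cell of length $\ell$, comparison with the Dirichlet integral shows that the sum over its splittings satisfies
$$\sum\prod_{b=1}^q(2\pi n_b)^{-1/2}\ge(1-o(1))\frac{\ell^{q/2-1}}{2^{q/2}\,\Gamma(q/2)}.$$
Multiply by the volume of the ordered slopes and by the number of choices of the right endpoint. Each cell contributes at least
$$(1-o(1))\,\frac{L_a}q\cdot\frac{((1-1/q)L_a)^{q/2-1}}{2^{q/2}\,\Gamma(q/2)}\cdot\frac{(6q/(ht_a))^q}{q!}=(1-o(1))\,\alpha_q\Big(\frac K{h^3}\Big)^{q/2},$$
where $t_a$ has cancelled and
$$\alpha_q=\frac{(54q^3)^{q/2}(1-1/q)^{q/2-1}}{q\cdot q!\,\Gamma(q/2)}.$$
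The last cell has no choice of endpoint, which loses a factor of at most $K=e^{o(h)}$. Therefore
$$\liminf\ \frac{h^3}K\Pr[J=h]^{2/h}\ge C^{-\varepsilon}\alpha_q^{2(1-\varepsilon)/q}.$$
By Stirling's formula, $\alpha_q^{2/q}\to108e^3$. Letting $q\to\infty$ and $\varepsilon\to0$ proves (13). ■

## VII. Numerical Evaluation

A small instance shows how the closed form fails. Take three workers with preferences $20,80,85$. Then $Q=(20,140,95)$, so the closed form has $\rho_3>\rho_2$. The third worker gets utility $0$ from her own contract and $5(\rho_3-\rho_2)>0$ from the second. The optimal menu pools these two workers.

The experiments of [1] use $M=100$ and $K\in\{5,10,20\}$. Theorem 1 gives the following probabilities that the closed form is IC.

| $K$ | Equal groups | Upper bound over all nonempty group sizes |
|---|---|---|
| 5 | $0.217$ | $0.87$ |
| 10 | $7.6\times10^{-4}$ | $0.048$ |
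| 20 | $1.8\times10^{-11}$ | $6.9\times10^{-8}$ |

These numbers describe the random model, and make no claim about the particular instance plotted in [1]. Theorem 2 is asymptotic and should not be used at these small values of $K$. At $K=10$, its leading term exceeds $K$.

## VIII. Conclusion

With independent uniform privacy preferences, the optimal Pain-FL menu keeps few of its nominal privacy levels. For equal groups it has about $6.325K^{1/3}$ contracts on average as $K\to\infty$, and it keeps all $K$ with probability $K^K/(K!)^2$. Theorem 4 gives the probability of the sizes in between. Theorem 3 shows that unequal groups raise the average by at most a factor $O(\ln^{2/3}M)$.

The results concern the exactly optimal menu, and a nearly optimal one may be smaller still. We have not treated nonuniform preferences, fluctuations around the mean, or the exact constant in (12) when $h$ is a fixed fraction of $K$.
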